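# Convergence of inexact Newton methods for systems beyond the scalar radius

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inexact Newton methods with scaled residual control are studied under the radius Lipschitz condition with $L$ average, where $L$ is nonnegative and upper semicontinuous but need not be monotone. The known convergence radius is optimal for a single equation. We show that for systems it can be exceeded under the same condition, which turns out to control the linearization error in all directions. In any norm we obtain a radius that is never smaller than the known one, and we determine when it is larger. For nondecreasing $L$ the two coincide, and no gain is possible.

Suppose that the condition holds on all of $\mathbb R^n$, and let $v<1$ bound the scaled forcing terms. The sharp threshold on $\int_0^\infty L$ for global convergence is $(1-v)/2$ when $n=1$. When $n\ge2$, the bound $\int_0^\infty L<\frac23(1-v)$ suffices in every norm. In the Euclidean norm, for $n\ge 2$ and $0.14\le v<1$, the sharp threshold is $\left(\frac12+\frac{\ln2}{\pi}\right)(1-v)$.

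*MSC:* 65H10

*Keywords:* Systems of nonlinear equations; Inexact Newton methods; Radius Lipschitz condition; Convergence ball; Global convergence

## 1. Introduction

Let $f$ be a continuously differentiable map from an open subset of $\mathbb R^n$ into $\mathbb R^n$. The problem is to solve

$$f(x)=0. \tag{1.1}$$

Given $x_0$, the inexact Newton method with scaled residual control proceeds as follows.

For $k=0,1,\dots$, choose a step $\Delta_k$ such that

$$f'(x_k)\Delta_k=-f(x_k)+r_k,\qquad \|P_kr_k\|\le\theta_k\|P_kf(x_k)\|, \tag{1.2}$$

and put $x_{k+1}=x_k+\Delta_k$.

The matrices $P_k$ are invertible, and $\|\cdot\|$ denotes a vector norm and its subordinate matrix norm. The case $P_k=I$ is due to Dembo, Eisenstat and Steihaug [5]. Explicit convergence balls were given by Ypma [15] and, for (1.2), by Morini [9]. We say that the method has *tolerance* $v\in[0,1)$ if

$$\theta_k\operatorname{cond}(P_kf'(x_k))\le v\quad\text{for all }k. \tag{1.3}$$

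Let $x^*$ solve (1.1), and write $\rho(x)=\|x-x^*\|$ and $x^\tau=x^*+\tau(x-x^*)$. Wang [13] introduced the radius Lipschitz condition with $L$ average on an open ball $B(x^*,R)$:

$$\|f'(x^*)^{-1}(f'(x)-f'(x^\tau))\|\le\int_{\tau\rho(x)}^{\rho(x)}L(u)\,du,\qquad x\in B(x^*,R),\quad 0\le\tau\le1. \tag{1.4}$$

Put

$$\Lambda(t)=\int_0^tL(u)\,du,\qquad e(t)=\int_0^tuL(u)\,du,\qquad \varphi(t)=vt+(1+v)\frac{e(t)}{1-\Lambda(t)},$$

with $\varphi(t)=+\infty$ if $\Lambda(t)\ge1$, and define

$$r^*=\sup\{r\in(0,R]:\ \varphi(t)<t\text{ for all }t\in(0,r)\}. \tag{1.5}$$

Chen and Li [4, Theorem 3.1] proved that the method converges from $B(x^*,r^*)$ if $L$ is nondecreasing. Ferreira and Gonçalves [7] gave a majorant formulation of this result. Monotonicity was removed for Newton's method by Wang and Li [14] and Ferreira [6], and for inexact methods in Hilbert spaces by Gonçalves [8, Theorem 14]. The radius remained $r^*$. Larger balls were obtained in [2,3] by adding a second, center Lipschitz, function to the hypotheses.

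For Newton's method, $r^*$ is known to be the best possible radius [6,12,13]. The examples behind this statement are scalar equations. They extend to systems when $L$ is nondecreasing, but we shall see that they do not extend in general.

In this paper $L$ is nonnegative and upper semicontinuous, and (1.4) is the only Lipschitz hypothesis. Although (1.4) compares derivatives only along rays, it implies that the linearization error

$$E(x)=f'(x^*)^{-1}\big(f'(x)(x-x^*)-f(x)\big)$$

has Lipschitz constant $\rho L(\rho)$ in *every* direction. If $n\ge2$, consecutive iterates can be joined by paths that go around $x^*$. This may prevent the worst case from occurring twice in a row, and it leads to the following results.

* In any norm the method converges from a ball of explicit radius $\hat r\ge r^*$. When $r^*<R$, the inequality is strict exactly when any two points of the sphere $\rho=r^*$ have a connection shorter than the one through $x^*$, for the length element $\rho L(\rho)\|dx\|$ (Theorem 3.1).
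* Let the norm be Euclidean, $n\ge2$, $r^*<R<\infty$, and $L$ continuous and positive on $[0,R]$. Then this condition is also necessary for any enlargement of $r^*$ that survives a small increase of $v$ (Theorem 5.2).
* If $R=\infty$ and $n\ge2$, the method converges globally in any norm when $\int_0^\infty L<\frac23(1-v)$. The radius $r^*$ can be finite as soon as $\int_0^\infty L>\frac12(1-v)$. In the Euclidean norm with $v\ge0.14$, the exact threshold is $\left(\frac12+\frac{\ln 2}\pi\right)(1-v)$ (Theorems 3.2 and 5.3).

## 2. Preliminaries

The standing hypothesis is the following.

**(H)** $f$ is continuously differentiable in $B(x^*,R)$, where $0<R\le\infty$; $f(x^*)=0$; $f'(x^*)$ is invertible; and (1.4) holds with an upper semicontinuous function $L:[0,R)\to[0,\infty)$.

Such an $L$ is bounded on compact intervals. A nondecreasing $L$ is covered by taking its right-continuous version.

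In the proofs we replace $f(x)$ by $f'(x^*)^{-1}f(x^*+x)$ and $P_k$ by $P_kf'(x^*)$. Thus $x^*=0$, $f'(0)=I$ and $E(x)=f'(x)x-f(x)$.

For $\Lambda(t)<1$ put

$$\mu(t)=\frac{e(t)}{t(1-\Lambda(t))+e(t)},\qquad \mu(0)=0 .$$

Since $e(t)\le t\Lambda(t)$, we have $\mu\le\Lambda$. Moreover,

$$\varphi(t)=\frac{v+\mu(t)}{1-\mu(t)}\,t, \tag{2.1}$$

so $\varphi(t)/t\to v$ as $t\to0$, and $r^*>0$. The function $\varphi$ is nondecreasing, and it is continuous where finite.

If $r^*<R$, then $(1+v)e(r^*)\le(1-v)r^*(1-\Lambda(r^*))$ by continuity. This excludes $\Lambda(r^*)=1$, and hence

$$\Lambda(r^*)<1,\qquad\varphi(r^*)=r^*,\qquad \mu(r^*)=\frac{1-v}{2}. \tag{2.2}$$

**Lemma 2.1.** *Assume* (H)*, and let $t=\|x\|<R$ satisfy $\Lambda(t)<1$. Then $f'(x)$ is invertible. The point $y=x-f'(x)^{-1}f(x)$ and the number $\sigma=\|x-y\|$ satisfy*

$$\|y\|\le\mu(t)\sigma,\qquad \sigma\le\frac{t}{1-\mu(t)},\qquad\|y-E(x)\|\le\Lambda(t)\mu(t)\sigma. \tag{2.3}$$

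**Proof.** We may assume $t>0$. Invertibility follows from $\|f'(x)-I\|\le\Lambda(t)<1$. Let $H=\int_0^1f'(\tau x)\,d\tau$, so that $f(x)=Hx$. Integration of (1.4) gives

$$\|f'(x)-H\|\le \frac{e(t)}t,\qquad\|H-I\|\le\Lambda(t)-\frac{e(t)}t .$$

From $f'(x)(x-y)=Hx$ we obtain $Hy=(f'(x)-H)(x-y)$. Hence

$$\Big(1-\Lambda(t)+\frac{e(t)}t\Big)\|y\|\le\frac{e(t)}t\,\sigma,$$

which is the first inequality. The second follows from $\sigma\le t+\|y\|$. Finally, $f'(x)y=E(x)$, so $y-E(x)=(I-f'(x))y$. This gives the third. □

For $x,x'\in B(0,R)$ define

$$\delta(x,x')=\inf_\Gamma\int_0^1\|\Gamma(\xi)\|\,L(\|\Gamma(\xi)\|)\,\|\Gamma'(\xi)\|\,d\xi ,$$

where $\Gamma$ runs over the Lipschitz paths from $x$ to $x'$ in $B(0,R)$. We call the integral the *weighted length* of $\Gamma$. The function $\delta$ is a continuous pseudometric. Put

$$D(s,t)=\max\{\delta(x,x'):\ \|x\|=s,\ \|x'\|=t\}.$$

A radial segment between radii $s$ and $s'$ has weighted length $|e(s)-e(s')|$. Therefore

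$$D(s,t)\le D(s',t')+|e(s)-e(s')|+|e(t)-e(t')|. \tag{2.4}$$

In particular, $D$ is continuous and $D(t,t)\le2e(t)$.

**Lemma 2.2.** *Under* (H)*, $\|E(x)-E(x')\|\le\delta(x,x')$ for all $x,x'\in B(0,R)$.*

**Proof.** For $0<\tau<1$ let

$$E_\tau(x)=\frac{f(x)-\tau^{-1}f(\tau x)}{1-\tau}.$$

This is a difference quotient of $\xi\mapsto f(\xi x)/\xi$ at $\xi=1$. Hence $E_\tau(x)\to E(x)$ as $\tau\uparrow1$. The map $E_\tau$ is continuously differentiable, and by (1.4), with $\rho=\|x\|$,

$$\|E_\tau'(x)\|=\frac{\|f'(x)-f'(\tau x)\|}{1-\tau}\le\rho\max_{\tau\rho\le u\le\rho}L(u).$$

The right side is bounded on compact sets. By upper semicontinuity it decreases to $\rho L(\rho)$ as $\tau\uparrow1$. Integrate $E_\tau'$ along a path from $x$ to $x'$, and let $\tau\uparrow1$ using dominated convergence. □

The next lemma uses two constants:

$$(\gamma,C)=(4,\,6)\ \text{ for an arbitrary norm},\qquad(\gamma,C)=\Big(\pi,\ \frac{\pi}{\ln2}\Big)\ \text{ for the Euclidean norm}. \tag{2.5}$$

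Its proof averages lengths over a family of curves, as in the method of extremal length [1]. The Euclidean family consists of stereographic images of great half-circles, the extremal curves in Pu's inequality [10].

**Lemma 2.3.** *Let $n\ge2$ and $0<t<R$.*

(a) *For every $s\in(0,R)$, $\ D(t,t)\le2|e(t)-e(s)|+\gamma s^2L(s)$.*

(b) *In the Euclidean norm, $D(t,t)=\delta(tw,-tw)$ for every unit vector $w$.*

(c) *If $R=\infty$, then $D(t,t)\le Ct\int_t^\infty L(u)\,du$.*

**Proof.** (a) By Gołąb's theorem, the unit circle of a normed plane has length at most $8$ in its own norm (see [11, Chapter 4]). Hence two points of the sphere of radius $s$ are joined on that sphere by an arc of length at most $\gamma s$. Thus $D(s,s)\le\gamma s^2L(s)$, and (2.4) applies.

(b) Let $\|x\|=\|x'\|=t$ and $x'\ne-x$. The hyperplane bisecting $x'$ and $-x$ passes through $0$. Since $\|x-x'\|\le\|x-(-x)\|$, the point $x$ lies in the closed half-space containing $x'$. So every path from $x$ to $-x$ meets the hyperplane. Reflecting the part after a meeting point gives a path from $x$ to $x'$ of the same weighted length. Hence $\delta(x,x')\le\delta(x,-x)$, and rotation invariance completes the proof.

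(c) For an arbitrary norm, integrate (a) over $s>t$ against the probability density $t/s^2$. By Fubini's theorem the two terms give $2t\int_t^\infty L$ and $4t\int_t^\infty L$.

For the Euclidean norm, (b) and scaling reduce the claim to the points $(\pm1,0)$ of a plane. For $0<c<1$, join them by the arc given in polar coordinates $(s,\beta)$ by

$$s-\frac1s=\frac{2\sqrt{1-c^2}}{c}\,\sin\beta,\qquad0\le\beta\le\pi .$$

Put $q=q(s)=2s/(1+s^2)$. On each half of the arc, $s$ runs monotonically through the values $s\ge1$ with $q\ge c$. Differentiation shows that the element of Euclidean length is $q(q^2-c^2)^{-1/2}|ds|$. Therefore

$$D(1,1)\le2\int_{\{s>1:\ q>c\}}sL(s)\frac{q}{\sqrt{q^2-c^2}}\,ds. \tag{2.6}$$

Let $\nu(c)=\sum_{j\ge0}c^{2j}/(j+1)$. Then $\int_0^1\nu(c)\,dc=2\ln2$. Wallis' integrals and the generating function of the Catalan numbers give

$$\int_0^q\frac{\nu(c)\,dc}{\sqrt{q^2-c^2}}=\frac\pi2\sum_{j\ge0}\frac1{j+1}\binom{2j}{j}\Big(\frac{q^2}4\Big)^j=\frac{\pi}{1+\sqrt{1-q^2}}=\frac{\pi}{sq}.$$

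Multiply (2.6) by $\nu(c)$ and integrate over $c\in(0,1)$. The result is $2\ln2\cdot D(1,1)\le2\pi\int_1^\infty L$. □

For a sequence generated by (1.2), write

$$t_k=\|x_k\|,\qquad y_k=x_k-f'(x_k)^{-1}f(x_k),\qquad\sigma_k=\|x_k-y_k\|,$$

and abbreviate $\Lambda_k=\Lambda(t_k)$, $\mu_k=\mu(t_k)$.

**Lemma 2.4.** *Assume* (H) *and* (1.3)*. If $t_k<R$ and $\Lambda_k<1$, then*

$$t_{k+1}\le(v+\mu_k)\sigma_k\le\varphi(t_k). \tag{2.7}$$

*If also $t_{k+1}<R$ and $\Lambda_{k+1}<1$, then*

$$(1-\Lambda_{k+1}\mu_{k+1})\,\sigma_{k+1}\le(v+\Lambda_k\mu_k)\,\sigma_k+D(t_k,t_{k+1}). \tag{2.8}$$

**Proof.** We have $x_{k+1}-y_k=(P_kf'(x_k))^{-1}P_kr_k$ and $P_kf(x_k)=P_kf'(x_k)(x_k-y_k)$. Hence (1.2) and (1.3) give

$$\|x_{k+1}-y_k\|\le v\sigma_k. \tag{2.9}$$

Together with (2.3) and (2.1), this proves (2.7). For (2.8), write

$$x_{k+1}-y_{k+1}=(x_{k+1}-y_k)+(y_k-E(x_k))+(E(x_k)-E(x_{k+1}))+(E(x_{k+1})-y_{k+1}),$$

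and apply (2.9), (2.3) and Lemma 2.2. □

## 3. Convergence of inexact Newton methods with scaled residual control

To say that the method *converges from* $x_0$ will mean that, for every admissible choice of $P_k$, $\theta_k$ and $r_k$, the iterates are well defined, lie in $B(x^*,R)$ and tend to $x^*$.

Suppose that $r^*<R$. For $t\in[r^*,R)$ with $\varphi(t)<R$ and $\Lambda(\varphi(t))<1$, define

$$\Psi(t)=\max_{r^*\le s\le\varphi(t)}\ \frac{v+\mu(s)}{1-\Lambda(s)\mu(s)}\left[\frac{v+\Lambda(t)\mu(t)}{1-\mu(t)}\,t+D(t,s)\right]. \tag{3.1}$$

The range of $s$ is nonempty because $\varphi(t)\ge\varphi(r^*)=r^*$. For all other $t\in[r^*,R)$ put $\Psi(t)=+\infty$. Let

$$\hat r=\inf\{t\in[r^*,R):\ \varphi(t)\ge t\ \text{ and }\ \Psi(t)\ge t\}, \tag{3.2}$$

with $\hat r=R$ if this set is empty or if $r^*=R$. Clearly $\hat r\ge r^*$.

**Theorem 3.1.** *Assume* (H)*, in an arbitrary norm. The inexact Newton method with tolerance $v<1$ converges from every $x_0\in B(x^*,\hat r)$. Once an iterate $x_j\neq x^*$ lies in $B(x^*,r^*)$,*

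$$\|x_{k+1}-x^*\|\le q\,\|x_k-x^*\|\quad(k\ge j),\qquad q=\sup_{0<t\le\rho(x_j)}\frac{\varphi(t)}t<1. \tag{3.3}$$

*If $r^*<R$, then $\hat r>r^*$ if and only if*

$$D(r^*,r^*)<2e(r^*). \tag{3.4}$$

**Proof.** Let $0<t_j<r^*$. The function $\varphi(t)/t$ extends continuously to $[0,t_j]$ and is less than $1$ there. Thus $q<1$, and (3.3) follows from (2.7) by induction. This is the known part of the theorem. If $t_j=0$, the sequence is constant from then on.

Now let $r^*\le t_0<\hat r$. Each of $\varphi$ and $\Psi$ is finite on a relatively open set and continuous there. Hence $\min\{\varphi(t),\Psi(t)\}/t$ is upper semicontinuous, and it attains a maximum $\hat q$ on $[r^*,t_0]$. By (3.2), $\hat q<1$.

Suppose that $t_k\in[r^*,t_0]$. If $\varphi(t_k)\le\hat qt_k$, then $t_{k+1}\le\hat qt_k$ by (2.7).

Otherwise $\Psi(t_k)\le\hat qt_k$. Since $\Psi(t_k)$ is finite, we have $t_{k+1}\le\varphi(t_k)<R$ and $\Lambda_{k+1}<1$, so $x_{k+2}$ is defined. If $t_{k+1}\ge r^*$, then (2.7), (2.8) and (2.3) give

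$$t_{k+2}\le\frac{v+\mu_{k+1}}{1-\Lambda_{k+1}\mu_{k+1}}\left[\frac{v+\Lambda_k\mu_k}{1-\mu_k}\,t_k+D(t_k,t_{k+1})\right]\le\Psi(t_k)\le\hat qt_k .$$

Thus, within two steps, either the sequence enters $B(0,r^*)$ or the error is reduced by the factor $\hat q$. So it enters $B(0,r^*)$ after finitely many steps, and then converges.

For the last assertion, evaluate $\Lambda$, $\mu$ and $e$ at $r^*$, and put $\sigma=r^*/(1-\mu)$. By (2.2) and the definition of $\mu$,

$$v+2\mu=1,\qquad (v+\mu)\sigma=r^*,\qquad e=(1-\Lambda)\mu\sigma .$$

It follows that $(v+\Lambda\mu)\sigma+2e=(1-\Lambda\mu)\sigma$. Only $s=r^*$ occurs in (3.1), so

$$\Psi(r^*)=r^*-\frac{v+\mu}{1-\Lambda\mu}\big(2e(r^*)-D(r^*,r^*)\big). \tag{3.5}$$

If (3.4) holds, then $\Psi(t)<t$ near $r^*$, and $\hat r>r^*$. If it fails, then $\Psi(r^*)=\varphi(r^*)=r^*$, and $\hat r=r^*$. □

The second theorem depends on $L$ only through its total integral. With $C$ as in (2.5) and $z_+=\max\{z,0\}$, put

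$$a_C(v)=\Big(\frac12+\frac1C\Big)(1-v)-\frac{\big[(6-C-(6+C)v)_+\big]^2}{8C(C-2)(1+v)}. \tag{3.6}$$

**Theorem 3.2.** *Let $n\ge2$, and assume* (H) *with $R=\infty$. If*

$$a:=\int_0^\infty L(u)\,du<a_C(v),$$

*then the inexact Newton method with tolerance $v<1$ converges from every $x_0\in\mathbb R^n$.*

**Proof.** Since $a<1$, all iterates are defined. Dominated convergence gives $e(t)/t\to0$ as $t\to\infty$. Hence $\varphi(t)\le\frac{1+v}2t+K$ for some constant $K$, and the sequences $t_k$ and $\sigma_k$ are bounded. Put

$$T=\limsup t_k,\qquad S=\limsup\sigma_k,\qquad\lambda=\Lambda(T),$$

and suppose that $T>0$. By (2.7) and $\mu\le\Lambda$,

$$T\le(\lambda+v)S. \tag{3.7}$$

In particular $S>0$. Choose a subsequence of indices $k$ along which $\sigma_{k+1}\to S$, $t_k\to s$ and $t_{k+1}\to s'$. Then $s,s'\le T$. Write $\alpha=\Lambda(s)$ and $\alpha'=\Lambda(s')$.

By (2.7) and (2.3),

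$$\sigma_{k+1}\le t_{k+1}+\|y_{k+1}\|\le(v+\Lambda_k)\sigma_k+\Lambda_{k+1}\sigma_{k+1}.$$

In the limit this gives $\alpha+\alpha'\ge1-v$. Thus the numbers $p=2\lambda-\alpha-\alpha'$ and $z=\lambda-\frac{1-v}2$ satisfy

$$0\le p\le2z. \tag{3.8}$$

Next, $0\le e(T)-e(s)\le T(\lambda-\alpha)$, and likewise for $s'$. Hence (2.4) and Lemma 2.3(c) give

$$D(s,s')\le T\big[p+C(a-\lambda)\big].$$

Pass to the limit in (2.8), use $\mu\le\Lambda$ and (3.7), and divide by $S$:

$$1-v\le\alpha^2+\alpha'^2+(\lambda+v)\big[p+C(a-\lambda)\big].$$

Since $\alpha,\alpha'\le\lambda$, we have $\alpha^2+\alpha'^2\le2\lambda^2-2\lambda p+p^2$. Therefore

$$1-v\le2\lambda^2+C(\lambda+v)(a-\lambda)+p(p+v-\lambda). \tag{3.9}$$

The last term is convex in $p$. By (3.8) it is at most $\max\{0,\ 2z^2+(3v-1)z\}$.

Set $\eta=(\frac12+\frac1C)(1-v)-a>0$ and $b=6-C-(6+C)v$. Then

$$C(a-\lambda)=1-v-C\eta-Cz,\qquad\lambda+v=\frac{1+v}2+z .$$

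Substitution in (3.9) yields

$$C\eta\Big(\frac{1+v}2+z\Big)\le\max\Big\{\frac b2z-(C-2)z^2,\ \ \Big(2-\frac{C(1+v)}2\Big)z-(C-4)z^2\Big\}.$$

Since $C\ge4$ and $z\ge0$, the second entry is nonpositive. The first is at most $b_+^2/(16(C-2))$. Consequently

$$\eta\le\frac{b_+^2}{8C(C-2)(1+v)},$$

which says that $a\ge a_C(v)$. This contradiction proves $T=0$. □

**Remark 3.1.** The iteration enters both proofs only through (2.9). Replace $f'(x_k)$ in (1.2) by an invertible $B_k$, and keep (1.3). Assume, as in [4, Theorem 3.3], that $M_k=B_k^{-1}f'(x_k)$ satisfies $\|M_k\|\le\omega_1$ and $\|M_k-I\|\le\omega_2$. Then

$$x_{k+1}-y_k=(I-M_k)(x_k-y_k)+M_kf'(x_k)^{-1}r_k .$$

Hence both theorems hold for this inexact Newton-like method with $v$ replaced by $\omega_2+\omega_1v$, provided this number is less than $1$.

## 4. Applications

Lemma 2.3 turns (3.4) into tests that involve only $L$.

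**Corollary 4.1.** *Assume* (H)*, $n\ge2$ and $r^*<R$. Each of the following conditions implies $\hat r>r^*$:*

(a) *$\gamma s^2L(s)<2e(s)$ for some $s\in(0,r^*]$;*

(b) *$\gamma s^2L(s)+2e(s)<4e(r^*)$ for some $s\in[r^*,R)$;*

(c) *$R=\infty$ and $Cr^*\int_{r^*}^\infty L(u)\,du<2e(r^*)$.*

For $C=6$, the last term in (3.6) vanishes for all $v$. For $C=\pi/\ln2$, it is less than $0.024$, and it vanishes when $v\ge(6-C)/(6+C)=0.1393\ldots$. Theorem 3.2 therefore takes the following form.

**Corollary 4.2.** *Assume* (H) *with $R=\infty$ and $n\ge2$, and put $a=\int_0^\infty L$. The method with tolerance $v<1$ converges from every point in each of these cases:*

(a) *the norm is arbitrary and $a<\frac23(1-v)$;*

(b) *the norm is Euclidean, $v\ge0.14$ and $a<\left(\frac12+\frac{\ln2}\pi\right)(1-v)$;*

(c) *the norm is Euclidean and $a\le\left(\frac12+\frac{\ln2}\pi\right)(1-v)-0.024$.*

**Example 4.1.** Let $n\ge2$ and $R=\infty$, with $L=K$ on $[0,1]$ and $L=0$ on $(1,\infty)$. Suppose that the classical radius $2(1-v)/(K(3-v))$ of [4, Corollary 4.1] lies in $(1/\sqrt2,1]$. It then equals $r^*$. For $s>1$ we have

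$$\gamma s^2L(s)+2e(s)=K<2K(r^*)^2=4e(r^*).$$

So the method converges from a strictly larger ball, although $L$ is constant on $[0,r^*]$.

**Example 4.2.** Let $R=\infty$ and $\frac12(1-v)<a<1$. Take $L=a/\varepsilon$ on $[1,1+\varepsilon]$ and $L=0$ elsewhere. As $\varepsilon\to0$, we have $\mu(1+\varepsilon)\to a>\frac12(1-v)$. Thus $r^*<1+\varepsilon$ for small $\varepsilon$, by (2.1). If $n\ge2$ and $a<\frac23(1-v)$, Corollary 4.2 nevertheless gives convergence from every point. The gain over $r^*$ is therefore infinite.

In the Euclidean norm, with a unit vector $w$, the map

$$f(x)=x+w\int_0^{\|x\|}\Lambda(u)\,du$$

satisfies (1.4) with equality. For this map, neither a smaller $L$ nor a smaller center Lipschitz function is available.

Table 1 compares the thresholds. The scalar threshold is justified in Remark 5.1, and the last column comes from Theorem 5.3.

**Table 1.** Thresholds on $\int_0^\infty L$ for global convergence, rounded to three decimals

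| $v$ | $n=1$, exact | $n\ge2$, any norm, sufficient | $n\ge2$, Euclidean, sufficient | $n\ge2$, Euclidean, upper bound |
|---|---|---|---|---|
| 0 | 0.500 | 0.667 | 0.697 | 0.721 |
| 0.1 | 0.450 | 0.600 | 0.647 | 0.649 |
| 0.2 | 0.400 | 0.533 | 0.577 | 0.577 |
| 0.5 | 0.250 | 0.333 | 0.360 | 0.360 |
| 0.9 | 0.050 | 0.067 | 0.072 | 0.072 |

## 5. Optimality of the convergence conditions

All counterexamples below use $x^*=0$ and $P_k=f'(x_k)^{-1}$, so that the condition number in (1.3) equals $1$. We begin with the example of [6,12,13], with a residual added.

**Theorem 5.1.** *Let $r^*<R$, in an arbitrary norm. Suppose that $n=1$ or that $uL(u)$ is nondecreasing. Then, for some $f$ satisfying* (H)*, the method with tolerance $v$ has a cycle of length two on the sphere $\rho=r^*$.*

**Proof.** Take a unit vector $w$ and a linear functional $\ell$ with $\|\ell\|=\ell(w)=1$. Define the odd map

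$$f(x)=x-w\int_0^{\ell(x)}\Lambda(|u|)\,du .$$

With $s=|\ell(x)|\le\|x\|$, we have

$$\|f'(x)-f'(\tau x)\|=\Lambda(s)-\Lambda(\tau s)=\int_\tau^1 s\xi L(s\xi)\,\frac{d\xi}\xi .$$

Either $s=\|x\|$, or this expression is nondecreasing in $s$. In both cases (1.4) holds. By (2.2),

$$f'(r^*w)^{-1}f(r^*w)=\Big(r^*+\frac{e(r^*)}{1-\Lambda(r^*)}\Big)w=\frac{2r^*}{1+v}\,w .$$

The residuals $r_k=-vf(x_k)$ thus give $x_k=(-1)^kr^*w$. □

**Remark 5.1.** If $R=\infty$ and $\int_0^\infty L<\frac12(1-v)$, then $\mu<\frac12(1-v)$ everywhere, so $r^*=\infty$. Example 4.2 and Theorem 5.1 show that this threshold is sharp for $n=1$.

For systems we construct $f$ from a prescribed linearization error. In the rest of this section the norm is Euclidean, $n\ge2$, and $w$ is a unit vector.

**Lemma 5.1.** *Let $L$ be as in* (H)*. Let $\psi\in C^1(B(0,R))$ be odd, with $\|\nabla\psi(x)\|\le\|x\|L(\|x\|)$. Then*

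$$f(x)=x-w\int_0^1\psi(\xi x)\,\xi^{-2}\,d\xi$$

*satisfies* (H)*. Suppose that $0<t<R$ and $\Lambda(t)<1$, and put*

$$h=t-\int_0^1\psi(\xi tw)\,\xi^{-2}\,d\xi,\qquad\theta=1-\frac{2\psi(tw)}h .$$

*Then $x_k=(-1)^ktw$ satisfies* (1.2) *with $\theta_k=|\theta|$.*

**Proof.** Near $0$ we have $\nabla\psi(x)=O(\|x\|)$ and $\psi(x)=O(\|x\|^2)$. We may therefore differentiate under the integral. This shows that $f\in C^1$, $f'(0)=I$, and

$$f'(x)-f'(\tau x)=-w\int_\tau^1\nabla\psi(\xi x)^{T}\,\frac{d\xi}\xi .$$

The bound on $\nabla\psi$ now gives (1.4). Moreover,

$$E(x)=-w\int_0^1\frac{d}{d\xi}\Big(\frac{\psi(\xi x)}\xi\Big)d\xi=-\psi(x)\,w .$$

At $x=tw$ we have $f(x)=hw$, and $h\ge t(1-\Lambda(t))>0$. Also $f'(x)x=(h-\psi(x))w$. Hence

$$f'(x)(-2x)=-(1+\theta)f(x).$$

So the step $-2x$ has residual $-\theta f(x)$. Since $f$ is odd, the same holds at $-x$. □

**Theorem 5.2.** *Let the norm be Euclidean and $n\ge2$. Let $R<\infty$, let $L$ be continuous and positive on $[0,R]$, and suppose that $r^*<R$. The following are equivalent:*

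(i) *$D(r^*,r^*)<2e(r^*)$;*

(ii) *there exist $r\in(r^*,R]$ and $v'\in(v,1)$ such that, for every $f$ satisfying* (H)*, the method with tolerance $v'$ converges from every point of $B(x^*,r)$.*

**Proof.** Assume (i), and display the dependence on the tolerance in the notation. For $v'>v$ we have $r^*(v')\le r^*(v)$. For each $t<r^*(v)$, the maximum of $2\mu+v$ on $[0,t]$ is less than $1$. Hence $r^*(v')\to r^*(v)$ as $v'\downarrow v$.

Expression (3.1) is continuous in $t$, in the tolerance, and in the lower endpoint of the maximum. By (3.5), there are therefore $r>r^*(v)$ and $v'>v$ such that $\Psi_{v'}(t)<t$ for all $t\in[r^*(v'),r]$. Theorem 3.1 gives (ii).

Now suppose that (i) fails. By Lemma 2.3(b), $\delta(r^*w,-r^*w)=2e(r^*)$. The function

$$\psi_0(x)=\tfrac12\big[\delta(x,-r^*w)-\delta(x,r^*w)\big]$$

is odd and satisfies $|\psi_0(x)-\psi_0(x')|\le\delta(x,x')$. For $0\le s\le r^*$,

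$$\delta(sw,-r^*w)\le e(r^*)+e(s),\qquad\delta(sw,r^*w)\le e(r^*)-e(s).$$

The left sides add up to at least $2e(r^*)$, so both inequalities are equalities. Thus $\psi_0(sw)=e(s)$.

Let $\zeta$ be a smooth even probability density with compact support in the open unit ball. For $0<\varepsilon<\frac12$ put

$$\psi_\varepsilon(x)=c_\varepsilon\int\psi_0\big((1-\varepsilon)x+\varepsilon\|x\|z\big)\,\zeta(z)\,dz,\qquad c_\varepsilon=\min_{(1-2\varepsilon)t\le u\le t\le R}\frac{L(t)}{L(u)}.$$

The assumptions on $L$ imply $c_\varepsilon\le1$ and $c_\varepsilon\to1$. The function $\psi_\varepsilon$ is odd, and a change of variables shows that it is smooth for $x\ne0$.

For $\|z\|\le1$, the map $x\mapsto(1-\varepsilon)x+\varepsilon\|x\|z$ is $1$-Lipschitz, and its value at $x$ has norm in $[(1-2\varepsilon)\|x\|,\|x\|]$. Therefore

$$\|\nabla\psi_\varepsilon(x)\|\le c_\varepsilon\|x\|\max_{(1-2\varepsilon)\|x\|\le u\le\|x\|}L(u)\le\|x\|L(\|x\|).$$

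Also $|\psi_\varepsilon(x)|\le e(\|x\|)=O(\|x\|^2)$. Hence $\psi_\varepsilon$ is $C^1$ at $0$ as well.

Apply Lemma 5.1 with $t=r^*$. As $\varepsilon\to0$, we have $\psi_\varepsilon(r^*w)\to e(r^*)$. By dominated convergence and integration by parts,

$$h\to r^*-\int_0^1e(\xi r^*)\,\xi^{-2}\,d\xi=r^*(1-\Lambda(r^*))+e(r^*).$$

Thus $\theta\to1-2\mu(r^*)=v$. For every $v'>v$, a small $\varepsilon$ gives a cycle with tolerance $v'$ on the sphere $\rho=r^*$. So (ii) fails. □

**Theorem 5.3.** *Let the norm be Euclidean, $n\ge2$ and $0\le v<1$, and let*

$$a>\Big(\frac12+\frac{\ln2}\pi\Big)(1-v).$$

*There are a continuous $L$ with $\int_0^\infty L<a$ and a map $f$ satisfying* (H) *with $R=\infty$ for which the method with tolerance $v$ has a cycle of length two. In particular, the constant in Corollary* 4.2(b) *is sharp in every dimension $n\ge2$.*

**Proof.** The function $Z(x)=2\langle x,w\rangle/(1+\|x\|^2)$ satisfies

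$$|Z|\le1,\qquad\|\nabla Z(x)\|=\frac{2\sqrt{1-Z(x)^2}}{1+\|x\|^2}.$$

For $0<\varepsilon<1$, let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $[0,1-\varepsilon]$ and $\chi=1$ on $[1,\infty)$. For $\kappa>0$ put

$$\psi(x)=\frac{2\kappa}\pi\,\chi(\|x\|)\arcsin\big((1-\varepsilon)Z(x)\big),\qquad L(u)=\frac\kappa u\Big(\chi'(u)+\frac{4\chi(u)}{\pi(1+u^2)}\Big),$$

with $L(0)=0$. Then $\psi$ is smooth and odd, $L$ is continuous, and $\|\nabla\psi(x)\|\le\|x\|L(\|x\|)$.

In Lemma 5.1 take $t=1$. Then $\psi(w)=\kappa A$ and $h=1-\kappa J$, where

$$A=\frac2\pi\arcsin(1-\varepsilon),\qquad 0\le J\le\frac{\varepsilon}{1-\varepsilon},$$

and $J$ does not depend on $\kappa$. The choice

$$\kappa=\frac{1-v}{2A+(1-v)J}$$

gives $\theta=v$. As $\varepsilon\to0$, we have $\kappa\to\frac{1-v}2$ and $\Lambda(1)\to\frac{1-v}2<1$. Moreover,

$$\int_0^\infty L(u)\,du\ \longrightarrow\ \frac{1-v}2\Big(1+\frac4\pi\int_1^\infty\frac{du}{u(1+u^2)}\Big)=\Big(\frac12+\frac{\ln2}\pi\Big)(1-v).$$

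For small $\varepsilon$, Lemma 5.1 supplies the required cycle. □

## 6. Discussion of the assumptions

Condition (1.4) is unchanged when $f$ is multiplied by an invertible matrix, and $\hat r$ depends only on $L$, $R$, $v$ and the normed space. With $P_k=f'(x_k)^{-1}$, the results are therefore affine invariant, as are those of [4].

Theorem 3.1 contains the convergence statement of [4, Theorem 3.1]. For nondecreasing $L$ it gives the same radius, which Theorem 5.1 shows cannot be enlarged. The improvement concerns systems for which $uL(u)$ is not monotone. Replacing such an $L$ by a nondecreasing majorant discards the short paths on which the gain depends. Upper semicontinuity, which is not required in [6,8], is assumed here so that Lemma 2.2 holds along arbitrary paths.

When $\hat r>r^*$, we do not claim that $\hat r$ is the exact convergence radius. The constant $\frac23$ for arbitrary norms is not claimed to be sharp either. In the Euclidean norm the global threshold is determined exactly for $v\ge0.14$. For smaller $v$, including Newton's method, the lower and upper bounds proved here differ by less than $0.024$.
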